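\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{{\bf #1}}
\newcommand{\pp}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\C}{\mathcal C}
\newcommand{\EA}{\mathrm{EA}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Converse bounds for decoding integer sums of linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users pick codewords uniformly from cosets of linear codes over a prime field $\mathbb F_q$. A receiver sees their entry-wise integer sum, with each entry erased independently with probability $\epsilon\in(0,1)$, and has to recover this sum. At what rates can the best linear codes do this? We show that for all linear codes and all cosets, reliable decoding requires the intersection of the two codes to have rate at most $\log\log q+\log(1/\epsilon)+5$. For two identical codes this bounds the rate itself, whereas the size of the typical sumset suggests a rate of about $(1-\epsilon)\log q$, which nonlinear codes achieve. We also determine the largest sum rate of nested linear codes for every prime $q$, and the whole rate region of arbitrary linear codes for $q=2$. Both are attained by decoding the two codewords individually. With uniformly random dithers, a small equivocation of the sum forces a small equivocation of both codewords, for every pair of linear codes and every channel whose output distributions have a common component. It follows that the computation rate formula of Zhu and Gastpar, although achievable by shaped codes over a larger field, cannot in general be reached by linear codes over $\mathbb F_q$.
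\end{abstract}

\section{Introduction}

Algebraic structure in a codebook can allow a receiver to decode a function of several codewords at rates where the codewords themselves cannot be decoded. This was discovered by K\"orner and Marton \cite{KM} for the binary modulo sum, and it underlies compute-and-forward \cite{NG} and its versions for discrete channels \cite{PP,LFPNG}. In the simplest scheme of this kind both users employ one linear code over $\mathbb F_q$. The modulo sum of their codewords is again a codeword, so it is protected as well as a single transmission.

An additive channel forms the \textit{integer} sum, which consists of the modulo sum and one carry bit per position. Zhu and Gastpar \cite{ZG} began the study of integer sums of linear codes. They found that for a random linear code of length $n$ and rate $R$ above a threshold $D(q)<0.73$, the sum concentrates on a \textit{typical sumset} of about $2^{n(R+D(q))}$ words, far fewer than the $2^{2nR}$ pairs of codewords. They proposed to decode this set as if it were a random codebook, which leads to the rate $I(W;Y)-D(q)$ per user. Here $W$ is the sum of two uniform symbols and $Y$ is the channel output. For weak noise this rate is close to $\log q$. A small set need not be a good code, however, and nothing in the definition of a linear code protects the carries. One may ask whether a suitable generator matrix and suitable cosets can protect them.

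To our knowledge, the existing converses do not answer this question. The outer bound of Sen, Lim and Kim \cite{SLK} concerns modulo sums and a particular random ensemble. Sen and Kim \cite{SK} and Zhu, Lim and Gastpar \cite{ZLG} show that a shared generator matrix, or more generally the ability to compute at high rates, is an obstacle to decoding \textit{both} messages. The cause there is that many pairs have the same sum, which does no harm when only the sum is wanted. On the positive side, integer sums can be decoded at high rates if the codebooks are shaped, either with a good coarse lattice \cite{Nazer} or by selecting codewords from a linear code over a larger field \cite{PP,LFPNG}.

Our problem is also related to a phenomenon in distributed source coding, where certain functions are as expensive to compute as the sources are to reproduce \cite{AC,HK}. The proofs there change a single source symbol and observe the effect on the function. A codeword cannot in general be changed in a single position, and this is the main difficulty for us. The carry at a position compares a code symbol with a threshold. The thresholds themselves form a codeword, so each of them may be determined by the others, and a specially designed code might always place it where the comparison is predictable.

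In this paper we prove lower bounds on the equivocation of the integer sum that hold for every generator matrix. Our first result applies to all cosets and to channels that depend only on the integer sum and lose it with probability at least $\epsilon$. It limits the rate of the intersection of the two codes to $\log\log q+\log(1/\epsilon)+5$. The proof builds a quantizer adapted to the code, for which the unresolved carries form a spread random set, and then uses the recent solution of Talagrand's thinning problem \cite{Li,FW,PT}. Our second result bounds the sum rate of nested codes, and of arbitrary binary linear codes on adder channels. Our third result shows that with random dithers, decoding the sum is essentially as hard as decoding both codewords. As an application we obtain exact capacity results for the erasure adder channel, and we show that for large $q$ linear codes reach only about half the sum rate that shaped codes reach on it.

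\section{Decoding sumsets of linear codes}

In this section we define the problem and state the main results.

\subsection{Preliminaries and notations}

Throughout, $q$ is a prime, $0<\epsilon<1$, and logarithms are to base $2$. We write $[a:b]=\{a,\ldots,b\}$ and identify $\mathbb F_q$ with $\mathcal U:=[0:q-1]$. The symbols $\oplus,\ominus$ denote operations modulo $q$, and $+$ denotes integer addition. For a vector $V$ and an index set $A$, $V_A$ is the subvector on $A$, and $V_{<i}:=V_{[1:i-1]}$.

Let $U_1,U_2$ be independent and uniform on $\mathcal U$ and let $W:=U_1+U_2$. As in \cite{ZG} we put
\begin{align*}
D(q):=H(W)-\log q=H(W|U_1\oplus U_2).
\end{align*}
We have $D(2)=1/2$ and $D(q)<\log\sqrt e\approx0.7213$ for all $q$ \cite{ZG}.

A channel is a memoryless multiple-access channel $P_{Y|U_1U_2}$ with both inputs in $\mathcal U$. Any symbol-wise mapping to physical inputs is regarded as part of it. We take the output alphabet to be finite for ease of notation. With uniform inputs, define
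\begin{align*}
\Gamma:=I(U_2;Y|U_1\oplus U_2).
\end{align*}

\begin{definition}[Noisy channels and adder channels]
A channel is \textit{$\epsilon$-noisy} if there is a probability distribution $\nu$ with $P_{Y|U_1U_2}(y|u_1,u_2)\geq\epsilon\nu(y)$ for all $y,u_1,u_2$. It is an \textit{adder channel} if $P_{Y|U_1U_2}(\cdot|u_1,u_2)$ depends only on $u_1+u_2$. The \textit{erasure adder channel} $\EA(\epsilon)$ outputs $u_1+u_2$ with probability $1-\epsilon$ and an erasure symbol otherwise.
\end{definition}

Every channel with positive transition probabilities is $\epsilon$-noisy for some $\epsilon$. An $\epsilon$-noisy channel can be simulated by tossing a coin and, with probability $\epsilon$, drawing the output from $\nu$ regardless of the inputs. Hence every $\epsilon$-noisy adder channel is a degraded version of $\EA(\epsilon)$. It satisfies $\Gamma\leq(1-\epsilon)D(q)$, with equality for $\EA(\epsilon)$.

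\subsection{Problem statement and main results}

Let $\C_1,\C_2\subseteq\mathbb F_q^n$ be linear codes and let $\C_0:=\C_1\cap\C_2$. For $j=0,1,2$ the code $\C_j$ has dimension $k_j$ and rate $R_j:=\frac{k_j}{n}\log q$. We call $R_0$ the \textit{common rate}. The codes are \textit{nested} if $\C_2\subseteq\C_1$, in which case $R_0=R_2$.

Given two \textit{shifts} $\ve d_1,\ve d_2\in\mathbb F_q^n$, the users transmit independent words $T_1^n,T_2^n$ that are uniform on $\C_1\oplus\ve d_1$ and $\C_2\oplus\ve d_2$. The receiver knows the codes and the shifts, observes $Y^n$, and estimates
\begin{align*}
W^n:=T_1^n+T_2^n.
\end{align*}
Unless stated otherwise the shifts are fixed and arbitrary. We speak of \textit{random dithers} when they are independent and uniform on $\mathbb F_q^n$, and then the error probability is averaged over them.

A sequence of code pairs \textit{achieves} a rate pair if its rates converge to that pair and its error probability $P_e$ tends to zero. By Fano's inequality,
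\begin{align}
H(W^n|Y^n)\leq1+nP_e\log(2q-1).
\label{eq:fano}
\end{align}
So a lower bound on $H(W^n|Y^n)$ that is linear in $n$ keeps $P_e$ away from zero for every decoder. The following three bounds hold at every length $n$.

\begin{theorem}[Common rate]
On an $\epsilon$-noisy adder channel, all linear codes $\C_1,\C_2$ and all shifts satisfy
\begin{align}
H(W^n|Y^n)\geq\kappa n\left(R_0-\log\log q-\log\frac1\epsilon-5\right),
\qquad\kappa:=\frac1q\left(\frac{\epsilon^2}{\log q}\right)^{\log q}.
\label{eq:common}
\end{align}
\label{thm:common}
\end{theorem}

\begin{theorem}[Sum rate]
On an $\epsilon$-noisy channel, all nested linear codes $\C_2\subseteq\C_1$ and all shifts satisfy
\begin{align}
H(W^n|Y^n)\geq\frac{\epsilon n}{q}\left(R_1+R_2-\log q-\frac{R_1}{\log q}\,\Gamma\right).
\label{eq:nested}
\end{align}
On an $\epsilon$-noisy adder channel they therefore satisfy
\begin{align}
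H(W^n|Y^n)\geq\frac{\epsilon n}{q}\big(R_1+R_2-H(W)\big).
\label{eq:sum}
\end{align}
For $q=2$, the bound (\ref{eq:sum}) holds on these adder channels even if the linear codes are not nested.
\label{thm:sum}
\end{theorem}

\begin{theorem}[Random dithers]
On an $\epsilon$-noisy channel with random dithers $\ve d=(\ve d_1,\ve d_2)$, all linear codes $\C_1,\C_2$ satisfy
\begin{align}
H(W^n|Y^n,\ve d)\geq\frac\epsilon qH(T_1^n,T_2^n|Y^n,\ve d)\geq\frac{\epsilon n}{q}(R_0-\Gamma).
\label{eq:dither}
\end{align}
\label{thm:dither}
\end{theorem}

Theorem \ref{thm:common} is proved in Section \ref{sec:common}, and the other two in Section \ref{sec:sum}. In Section \ref{sec:erasure} we use them to determine capacities of $\EA(\epsilon)$.

\subsection{The symmetric case}

The bounds take a simple form when both users have the same linear code.

\begin{corollary}[Identical codes]
Suppose that a sequence of pairs of identical linear codes, with arbitrary shifts, achieves the rate $R$ per user on an $\epsilon$-noisy adder channel. Then
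\begin{align}
R\leq\min\left\{\frac{\log q}{2-(1-\epsilon)D(q)/\log q},\ \log\log q+\log\frac1\epsilon+5\right\}.
\label{eq:symmetric}
\end{align}
If it achieves $R$ with random dithers, then $R\leq(1-\epsilon)D(q)$.
\label{cor:symmetric}
\end{corollary}
\begin{IEEEproof}
Put $R_0=R_1=R_2$ in the three theorems, and use (\ref{eq:fano}) and $\Gamma\leq(1-\epsilon)D(q)$.
\end{IEEEproof}

The sumset of a random linear code becomes exponentially smaller than the number of codeword pairs exactly when $R>D(q)$ \cite{ZG}. With random dithers, the sum therefore cannot be decoded on a noisy adder channel anywhere in the regime where this saving occurs.

\begin{remark}
On $\EA(\epsilon)$ the bound for random dithers is tight, by Theorem \ref{thm:erasure} below. We do not know whether special shifts can beat $(1-\epsilon)D(q)$ at all, and we do not claim that (\ref{eq:symmetric}) is tight. Its second term is useful only when $q$ is large compared with $1/\epsilon$.
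\end{remark}

\subsection{Comparison with the rate $I(W;Y)-D(q)$}

Theorem 4 of \cite{ZG} states that the integer sum can be decoded, with suitable codebooks in $\mathcal U^n$, whenever
\begin{align}
\max\{R_1,R_2\}<I(W;Y)-D(q)=\log q-H(W|Y).
\label{eq:ZG}
\end{align}
As a statement about unrestricted codebooks this is true. By \cite[Theorem 2]{LFPNG}, for independent inputs on finite sets of integers, the rates $R_j<H(U_j)-H(U_1+U_2|Y)$ are achievable for the integer sum; see also \cite{PP}. The codebooks there are shaped subsets of a linear code over a larger field.

The proof in \cite{ZG}, however, uses random nested linear codes over $\mathbb F_q$ with random dithers, and these do not achieve (\ref{eq:ZG}) in general. Its Appendix E treats the codewords of a competing message pair as independent of the transmitted codewords. This fails when the two message pairs have the same modulo sum, that is, when the two integer sums can differ only in the carries.

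Our theorems show that no other choice of linear codes or shifts repairs the scheme. For $q=2$ and $\EA(0.1)$, the right side of (\ref{eq:ZG}) is $0.85$. The largest symmetric rate is $0.675$ for arbitrary linear codes, less than $0.646$ for identical linear codes, and $0.45$ for identical linear codes with random dithers. For fixed $\epsilon$ and large $q$, the right side of (\ref{eq:ZG}) on $\EA(\epsilon)$ is $(1-\epsilon)\log q-O(1)$, while identical linear codes cannot exceed $\log\log q+O(1)$.

\section{Proof of Theorem \ref{thm:common}}
\label{sec:common}

We proceed in several steps. We first express the problem in terms of carries. We then give the receiver a coarse version of one codeword, which resolves most carries. Next we compare the unresolved positions with an independent random set, in a way that survives conditioning on any one threshold. The chain rule then completes the proof.

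In this section and the next we write
\begin{align*}
V:=T_2^n,\qquad S:=T_1^n\oplus T_2^n,\qquad B_i:=\ve 1\{V_i>S_i\}.
\end{align*}
The $i$-th entry of $W^n$ is $S_i+qB_i$, so knowing $W^n$ is equivalent to knowing $(S,B)$. We call $B_i$ the \textit{carry} and $S_i$ its \textit{threshold}. Any $Z\in\mathcal U$ equals $\sum_{s\in\mathcal U}\ve 1\{Z>s\}$, so for any side information $\Omega$,
\begin{align}
\sum_{s\in\mathcal U}H(\ve 1\{Z>s\}|\Omega)\geq H(Z|\Omega).
\label{eq:thresholds}
\end{align}

\begin{lemma}[Conditioning on cosets]
Fix the shifts, and let $\Lambda_j$ be the coset of $\C_0$ that contains $T_j^n$.
\begin{enumerate}
\item If $\C_2\subseteq\C_1$, then $S$ is uniform on a coset of $\C_1$ and independent of $V$.
\item Given $(\Lambda_1,\Lambda_2)$, the words $S$ and $V$ are independent and uniform on two cosets of $\C_0$.
\item $S$ determines $\Lambda_2$, and given $S$ the word $V$ is uniform on $\Lambda_2$.
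\end{enumerate}
\label{lemma:cosets}
\end{lemma}
\begin{IEEEproof}
Given $V$, the word $S$ is uniform on $\C_1\oplus\ve d_1\oplus V$. For nested codes this coset does not depend on $V$, which proves the first claim. The second is the first applied to the pair $(\C_0,\C_0)$. For the third, the pairs with the same modulo sum as $(\ve t_1,\ve t_2)$ are exactly $(\ve t_1\ominus\ve z,\ve t_2\oplus\ve z)$ with $\ve z\in\C_0$, and they are equally likely.
\end{IEEEproof}

\begin{definition}[Spread sets]
A random set $N\subseteq[1:n]$ is \textit{$p$-spread} if $\pp{A\subseteq N}\leq p^{|A|}$ for all $A\subseteq[1:n]$. It is \textit{$p$-random} if it contains each index independently with probability $p$.
\end{definition}

Suppose that the receiver is told an interval containing $V_j$. Then it knows $B_j$ unless $S_j$ falls in the same interval. The next lemma chooses the interval lengths so that little information is revealed and the unresolved positions are spread. The lengths have to depend on the code. For example, a symbol that is repeated many times must be quantized finely.

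\begin{lemma}[A quantizer adapted to the code]
Let $S,V$ be independent and uniform on two cosets of a linear code $\C_0$, and let $K\geq2$. There are positive integers $m_1,\ldots,m_n$ such that
\begin{align*}
G_j:=\lfloor V_j/m_j\rfloor,\qquad N:=\{j: m_j>1,\ \lfloor S_j/m_j\rfloor=G_j\}
\end{align*}
have the following properties.
\begin{enumerate}
\item $H(G)\leq(K+1)n$, where $G=(G_1,\ldots,G_n)$.
\item Conditioned on any value of $G$, the set $N$ is $2^{2-K}$-spread.
\end{enumerate}
\label{lemma:quantizer}
\end{lemma}
\begin{IEEEproof}
We choose $m_1,m_2,\ldots$ in turn. Put $h_j(m):=H(\lfloor V_j/m\rfloor\,|\,G_{<j})$. Then $h_j(m)=0$ for $m\geq q$, and $h_j(m)\leq h_j(2m)+1$. Let $m_j$ be the largest $m\in\{1,2,4,\ldots\}$ with $h_j(m)\geq K$, or $m_j=1$ if there is none. In both cases $h_j(m_j)<K+1$, and the first claim follows from the chain rule.

For the second claim it suffices to consider sets $A$ with $m_j>1$ for all $j\in A$, since no other set can be contained in $N$. For such a set,
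\begin{align*}
H(G_A)\geq\sum_{j\in A}H(G_j|G_{<j})\geq K|A|.
\end{align*}
Hence the set $\mathcal G_A$ of possible values of $G_A$ has at least $2^{K|A|}$ elements. Write $\|z\|:=\min\{z,q-z\}$ for $z\in\mathcal U$, and define
\begin{align*}
\mathcal Z_A:=\{\ve z\in\C_0:\|z_j\|<m_j\mbox{ for all }j\in A\}.
\end{align*}
We bound $|\mathcal Z_A|$ by a packing argument. For each $\gamma\in\mathcal G_A$ fix a word $\ve v(\gamma)$ in the coset of $V$ whose quantized value on $A$ is $\gamma$. Consider the map $(\gamma,\ve z)\mapsto\ve v(\gamma)\oplus\ve z$ from $\mathcal G_A\times\mathcal Z_A$ into that coset. The image confines each $v_j(\gamma)$, $j\in A$, to a cyclic interval of at most $2m_j-1$ residues.

All cells of the $j$-th quantizer have $m_j$ elements, except possibly one shorter cell. So the cyclic interval meets at most four cells: the two that contain its endpoints, one further full cell, and the short cell. This leaves at most $4^{|A|}$ choices for $\gamma$, and $\gamma$ and the image determine $\ve z$. Therefore
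\begin{align*}
|\mathcal G_A|\,|\mathcal Z_A|\leq4^{|A|}|\C_0|.
\end{align*}
Any two words in the coset of $S$ with the same quantized value on $A$ differ by an element of $\mathcal Z_A$. Since $S$ is independent of $G$,
\begin{align*}
\pp{A\subseteq N\,|\,G=g}\leq\frac{|\mathcal Z_A|}{|\C_0|}\leq\frac{4^{|A|}}{|\mathcal G_A|}\leq2^{(2-K)|A|}.
\end{align*}
\end{IEEEproof}

A spread set can be far from independent. After an independent deletion of some of its elements, however, it is stochastically dominated by an independent set. In our problem the erasures of the channel perform this deletion. We call a set function $\phi$ \textit{decreasing} if $\phi(A)\geq\phi(A')$ whenever $A\subseteq A'$.

\begin{lemma}[Thinning \cite{FW,PT}]
Let $0<p\leq\epsilon$. Let $N$ be $p$-spread, let $E$ be $\epsilon$-random and independent of $N$, and let $X$ be $(p/\epsilon)$-random. Then every decreasing $\phi\geq0$ satisfies $\E{\phi(N\setminus E)}\geq\E{\phi(X)}$.
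\label{lemma:thinning}
\end{lemma}

This lemma is not new. It is a form of the answer to Talagrand's thinning problem, for which see Fang and Wang \cite{FW} and Park and Talagrand \cite{PT}; the method goes back to Li \cite{Li}. The Appendix gives a proof with the parameters used here.

We need a version that holds on a prescribed event. It is obtained by passing to a maximal link, a device familiar from work on sunflowers \cite{ALWZ}, and then requiring the channel to erase the few positions that were removed.

\begin{lemma}[Thinning on an event]
Let $0<2p\leq\epsilon$. Let $N$ be $p$-spread and let $F$ be an event with $\pp F\geq1/q$. Let $E$ be $\epsilon$-random and independent of $(N,\ve 1_F)$, and let $X$ be $(2p/\epsilon)$-random. Then every decreasing $\phi\geq0$ satisfies
\begin{align*}
\E{\ve 1_F\,\phi(N\setminus E)}\geq\frac1q(2p\epsilon)^{\log q}\,\E{\phi(X)}.
\end{align*}
\label{lemma:event}
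\end{lemma}
\begin{IEEEproof}
Choose $A_0$ to maximize $(2p)^{-|A|}\pp{F,\,A\subseteq N}$ over all sets $A$. Comparing with the empty set and using that $N$ is $p$-spread gives
\begin{align*}
\frac1q\leq(2p)^{-|A_0|}\pp{F,\,A_0\subseteq N}\leq2^{-|A_0|}.
\end{align*}
Thus $|A_0|\leq\log q$, and the event $F':=F\cap\{A_0\subseteq N\}\cap\{A_0\subseteq E\}$ satisfies
\begin{align*}
\pp{F'}\geq\frac1q(2p\epsilon)^{|A_0|}\geq\frac1q(2p\epsilon)^{\log q}.
\end{align*}
By maximality, every $A$ disjoint from $A_0$ satisfies
\begin{align*}
\pp{F,\,A_0\cup A\subseteq N}\leq(2p)^{|A|}\pp{F,\,A_0\subseteq N}.
\end{align*}
So, conditioned on $F'$, the set $N\setminus A_0$ is $2p$-spread. Under the same conditioning, the indices outside $A_0$ still belong to $E$ with probability $\epsilon$, independently of each other and of $N$, and $N\setminus E=(N\setminus A_0)\setminus E$. Lemma \ref{lemma:thinning} gives $\E{\phi(N\setminus E)|F'}\geq\E{\phi(X)}$. The claim follows because $F'\subseteq F$ and $\phi\geq0$.
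\end{IEEEproof}

The distribution of $X$ in this lemma does not depend on the event $F$. This will allow us to sum over all values of a threshold and apply (\ref{eq:thresholds}).

\begin{IEEEproof}[Proof of Theorem \ref{thm:common}]
Degrading the channel cannot decrease $H(W^n|Y^n)$, so we may assume that the channel is $\EA(\epsilon)$. Conditioning on $(\Lambda_1,\Lambda_2)$ cannot increase it, so by Lemma \ref{lemma:cosets} we may assume that $S,V$ are independent and uniform on cosets of $\C_0$. In particular $H(V)=nR_0$. Let $E$ be the set of erased positions. Apply Lemma \ref{lemma:quantizer} with
\begin{align*}
K:=\log\log q+\log\frac1\epsilon+3,\qquad p:=2^{2-K}=\frac{\epsilon}{2\log q}.
\end{align*}
Put $M:=N\setminus E$, which is a function of $(E,S,G)$.

For $j\notin N$, the carry $B_j$ is determined by $(S_j,G_j)$. Indeed, either $G_j=V_j$, or $S_j$ and $V_j$ lie in different cells of the quantizer. Hence $Y^n$ is a function of $(E,S,G,V_M)$. Since $B_{<i}$ is a function of $(S,V_{<i})$, the chain rule gives
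\begin{align}
H(W^n|Y^n)\geq H(B|E,S,G,V_M)\geq\sum_{i=1}^nH(B_i|E,S,G,V_M,V_{<i}).
\label{eq:chain}
\end{align}
For $s\in\mathcal U$ and a value $g$ of $G$, define the nonnegative decreasing function
\begin{align*}
\phi_{i,s,g}(A):=H(\ve 1\{V_i>s\}\,|\,V_A,V_{<i},G=g).
\end{align*}
Given $G=g$, the word $V$ is independent of $(E,S)$. The $i$-th term of (\ref{eq:chain}) therefore equals
\begin{align}
\sum_g\pp{G=g}\sum_{s\in\mathcal U}\E{\ve 1\{S_i=s\}\,\phi_{i,s,g}(N\setminus E)\,\middle|\,G=g}.
\label{eq:term}
\end{align}

Let $X$ be $(1/\log q)$-random and independent of everything else. We claim that each expectation in (\ref{eq:term}) is at least $\kappa\,\E{\phi_{i,s,g}(X)}$. If all words of $\C_0$ vanish at position $i$, then $V_i$ is constant and both sides are zero. Otherwise $\pp{S_i=s|G=g}=1/q$, and we apply Lemma \ref{lemma:event} to the conditional distribution given $G=g$, with $F=\{S_i=s\}$. Here $2p/\epsilon=1/\log q$ and $2p\epsilon=\epsilon^2/\log q$, which proves the claim.

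Combining it with (\ref{eq:chain}) and then using (\ref{eq:thresholds}), we obtain
\begin{align*}
H(W^n|Y^n)&\geq\kappa\sum_{i=1}^n\sum_{s\in\mathcal U}H(\ve 1\{V_i>s\}\,|\,X,V_X,G,V_{<i})\\
&\geq\kappa\sum_{i=1}^nH(V_i|X,V_X,G,V_{<i})\\
&=\kappa H(V|X,V_X,G)\\
&\geq\kappa\big(H(V)-H(G)-\E{|X|}\log q\big)\\
&\geq\kappa n(R_0-K-2).
\end{align*}
This is (\ref{eq:common}).
\end{IEEEproof}

\section{Proof of Theorems \ref{thm:sum} and \ref{thm:dither}}
\label{sec:sum}

Sharper constants are available on a set of positions where the thresholds are exactly independent. We first treat this situation, by an entropy version of the single-symbol argument of \cite{AC,HK}. We then find such a set of positions for each of the two theorems.

\begin{lemma}[Independent thresholds]
Let $I\subseteq[1:n]$, let $V_I$ take values in $\mathcal U^{I}$, and let $\Omega$ be any discrete side information. Let $S_I$ be uniform on $\mathcal U^I$ and independent of $(V_I,\Omega)$. Let $Y_I$ be the output of an $\epsilon$-noisy channel with inputs $(S_i\ominus V_i,V_i)$, $i\in I$, whose noise is independent of these variables. Then
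\begin{align}
H(B_I|S_I,Y_I,\Omega)\geq\frac\epsilon qH(V_I|S_I,Y_I,\Omega).
\label{eq:indep1}
\end{align}
If each $V_i$ is either uniform on $\mathcal U$ or constant, then also
\begin{align}
H(V_I|S_I,Y_I,\Omega)\geq H(V_I|\Omega)-|I|\,\Gamma.
\label{eq:indep2}
\end{align}
\label{lemma:independent}
\end{lemma}
\begin{IEEEproof}
For $i\in I$ put $\Omega_i:=(\Omega,V_{I\cap[1:i-1]},S_{I\setminus\{i\}},Y_{I\setminus\{i\}})$. The threshold $S_i$ is uniform and independent of $(V_i,\Omega_i)$. We have
\begin{align*}
H(B_I|S_I,Y_I,\Omega)&\stackrel{(a)}{\geq}\sum_{i\in I}H(B_i|\Omega_i,S_i,Y_i)
\stackrel{(b)}{\geq}\epsilon\sum_{i\in I}H(B_i|\Omega_i,S_i)\\
&=\frac\epsilon q\sum_{i\in I}\sum_{s\in\mathcal U}H(\ve 1\{V_i>s\}|\Omega_i)
\stackrel{(c)}{\geq}\frac\epsilon q\sum_{i\in I}H(V_i|\Omega_i)\\
&\geq\frac\epsilon q\sum_{i\in I}H(V_i|\Omega_i,S_i,Y_i)
=\frac\epsilon qH(V_I|S_I,Y_I,\Omega).
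\end{align*}
Step $(a)$ holds because $\Omega_i$ determines the earlier carries. For $(b)$, reveal the coin that decides whether $Y_i$ is drawn from $\nu$, and keep only the case in which it is. Step $(c)$ is (\ref{eq:thresholds}). This proves (\ref{eq:indep1}).

Since the channel is memoryless,
\begin{align*}
I(V_I;Y_I|S_I,\Omega)\leq\sum_{i\in I}\big(H(Y_i|S_i)-H(Y_i|S_i,V_i)\big).
\end{align*}
A summand equals $\Gamma$ if $V_i$ is uniform and $0$ if $V_i$ is constant. Together with $H(V_I|S_I,\Omega)=H(V_I|\Omega)$ this gives (\ref{eq:indep2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sum}]
We prove the bounds for $H(W^n|Y^n,S)$, which is at most $H(W^n|Y^n)$. Let $\C_2\subseteq\C_1$, and let $I$ be an information set of $\C_1$, so that $|I|=k_1$. By Lemma \ref{lemma:cosets}, $S_I$ is uniform on $\mathcal U^I$, is independent of $V$, and determines $S$. Take $\Omega:=V_{I^c}$.

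The pair $(S_I,\Omega)$ determines both channel inputs outside $I$. Given this pair, the outputs outside $I$ are therefore independent of $(V_I,Y_I)$. Lemma \ref{lemma:independent} yields
\begin{align*}
H(W^n|Y^n,S)&\geq H(B_I|S,Y^n,\Omega)=H(B_I|S_I,Y_I,\Omega)\\
&\geq\frac\epsilon q\big(H(V_I|V_{I^c})-k_1\Gamma\big)\\
&\geq\frac\epsilon q\big(k_2\log q-(n-k_1)\log q-k_1\Gamma\big),
\end{align*}
which is (\ref{eq:nested}). For adder channels, (\ref{eq:sum}) follows from $R_1\leq\log q$ and $\Gamma\leq D(q)$.

Now let $q=2$ and let the codes be arbitrary. As before we may assume that the channel is $\EA(\epsilon)$, with erasure set $E$. Let $Z$ be the set of zeros of $S$. Then $B_i=V_i$ on $Z$ and $B_i=0$ elsewhere. Given $S$, the word $V$ is uniform on a coset of $\C_0$. Hence
\begin{align*}
H(W^n|Y^n,S)=\E{\dim\C_0|_Z-\dim\C_0|_{Z\setminus E}},
\end{align*}
where $\C_0|_A$ is the projection of $\C_0$ onto $A$. This expression depends only on $\C_0$ and on the distribution of $S$. Neither changes if we keep the shifts and replace $(\C_1,\C_2)$ by the nested pair $(\C_1\oplus\C_2,\C_0)$, where $\C_1\oplus\C_2$ is the span of the two codes. The dimensions of this pair also add up to $k_1+k_2$, so (\ref{eq:sum}) follows from the nested case.
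\end{IEEEproof}

\begin{remark}
The argument becomes effective once $k_1+k_2$ exceeds $n$. The same boundary appears in Randriambololona's Singleton-type bound for componentwise products of codes \cite{Ran}. For $q=2$ the carry vector is the componentwise product of the two codewords, so that bound can be seen as a worst-case counterpart of Theorem \ref{thm:sum}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dither}]
We fix $\ve d_2$ and average over it at the end. Since $\ve d_1$ is uniform, $S$ is uniform on $\mathcal U^n$ and independent of $V$. So Lemma \ref{lemma:independent} applies with $I=[1:n]$ and $\Omega=\Lambda_2$, and $H(V|\Lambda_2)=nR_0$.

By Lemma \ref{lemma:cosets}, $(S,\ve d_1)$ determines $\Lambda_2$. Given $(S,V,Y^n)$, the dither $\ve d_1$ is uniform on $(S\ominus V)\oplus\C_1$. This coset depends only on $(S,\Lambda_2)$, because $\C_0\subseteq\C_1$. Consequently $V$ has the same conditional distribution given $(S,Y^n,\ve d_1)$ as given $(S,Y^n,\Lambda_2)$. The lemma thus gives
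\begin{align*}
H(B|S,Y^n,\ve d_1)\geq\frac\epsilon qH(V|S,Y^n,\ve d_1)\geq\frac{\epsilon n}q(R_0-\Gamma).
\end{align*}
Both inequalities in (\ref{eq:dither}) now follow from
\begin{align*}
H(W^n|Y^n,\ve d_1)&=H(S|Y^n,\ve d_1)+H(B|S,Y^n,\ve d_1),\\
H(T_1^n,T_2^n|Y^n,\ve d_1)&=H(S|Y^n,\ve d_1)+H(V|S,Y^n,\ve d_1).
\end{align*}
\end{IEEEproof}

\section{Application to computation capacities of linear codes}
\label{sec:erasure}

In this section we match the bounds with coding schemes. The \textit{rate region} of a class of codes is the closure of the set of rate pairs that it achieves. Its \textit{sum capacity} is the largest value of $R_1+R_2$ in this region. We begin with random dithers on a general channel.

\begin{corollary}[Rate region with random dithers]
On an $\epsilon$-noisy channel, the rate region of linear codes with random dithers is
\begin{align}
R_1\leq I(U_1;Y|U_2),\qquad R_2\leq I(U_2;Y|U_1),\qquad R_1+R_2\leq I(U_1,U_2;Y),
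\label{eq:pentagon}
\end{align}
where $U_1,U_2$ are independent and uniform.
\label{cor:pentagon}
\end{corollary}
\begin{IEEEproof}
If $P_e\to0$, then (\ref{eq:fano}) and Theorem \ref{thm:dither} give $H(T_1^n,T_2^n|Y^n,\ve d)=o(n)$. The two inputs at each position are independent and uniform, so
\begin{align*}
n(R_1+R_2)=I(T_1^n,T_2^n;Y^n|\ve d)+o(n)\leq nI(U_1,U_2;Y)+o(n).
\end{align*}
The other two bounds follow in the same way after conditioning on one codeword.

For achievability, draw the two generator matrices independently and uniformly. They have full rank with probability tending to one. The two codebooks are independent, and the words within each are uniform and pairwise independent. The standard proof of the multiple-access coding theorem \cite[Ch. 4]{EGK} uses only these properties. So both codewords, and hence their sum, can be decoded when (\ref{eq:pentagon}) holds strictly.
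\end{IEEEproof}

On the erasure adder channel we also obtain exact results when the shifts are optimized.

\begin{theorem}[Erasure adder channel]
The following statements hold for $\EA(\epsilon)$. In the first three the shifts may be chosen freely.
\begin{enumerate}
\item For every prime $q$, the sum capacity of nested linear codes is $(1-\epsilon)(\log q+D(q))$.
\item For $q=2$, the rate region of all pairs of linear codes is given by $R_1,R_2\leq1-\epsilon$ and $R_1+R_2\leq\frac32(1-\epsilon)$.
\item For every prime $q$, the sum capacity $C_{\rm lin}$ of all pairs of linear codes satisfies
\begin{align*}
(1-\epsilon)D(q)\leq C_{\rm lin}-(1-\epsilon)\log q\leq\log\log q+\log\frac1\epsilon+6.
\end{align*}
\item For every prime $q$, the rate region of nested linear codes $\C_2\subseteq\C_1$ with random dithers is given by $R_2\leq R_1\leq(1-\epsilon)\log q$ and $R_2\leq(1-\epsilon)D(q)$.
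\end{enumerate}
\label{thm:erasure}
\end{theorem}
\begin{IEEEproof}
\textbf{Achievability.} Any rate pair achievable with random dithers is achievable with suitable fixed shifts. On $\EA(\epsilon)$ the region (\ref{eq:pentagon}) reads $R_1,R_2\leq(1-\epsilon)\log q$ and $R_1+R_2\leq(1-\epsilon)H(W)$. This gives the direct parts of 2) and 3).

For 4), let $R_2\leq R_1<(1-\epsilon)\log q$ and $R_2<(1-\epsilon)D(q)$. As in \cite{ZG}, generate $\C_1$ by a uniform $n\times k_1$ matrix and $\C_2$ by its first $k_2$ columns. With probability tending to one, the rows at the unerased positions have rank $k_1$. The receiver then finds $S$ by reducing the outputs modulo $q$ and solving a linear system.

Because of $\ve d_1$, the word $S$ is uniform on $\mathcal U^n$ and independent of the matrix, of $\ve d_2$ and of the second message. So user 2 faces the memoryless channel $V_i\mapsto(S_i,Y_i)$, whose mutual information with uniform input is $\Gamma=(1-\epsilon)D(q)$. Random coset codes are reliable below this rate \cite[Sec. 6.2]{Gal}. The receiver thus finds $V$, and hence $W^n$. Fixing a good matrix of full rank proves the direct part of 4), and the corner point of this region gives the direct part of 1).

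\textbf{Converse.} Consider a sequence of codes with $P_e\to0$, so that $H(W^n|Y^n)=o(n)$. Since $W^n$ and $T_2^n$ determine $T_1^n$,
\begin{align*}
nR_1\leq I(T_1^n;Y^n|T_2^n)+H(W^n|Y^n)\leq n(1-\epsilon)\log q+o(n),
\end{align*}
and likewise for $R_2$. Together with Theorem \ref{thm:dither} this proves 4).

For 3), the modulo sum is uniform on a coset of dimension $k_1+k_2-k_0$. So
\begin{align*}
n(R_1+R_2-R_0)=H(S)\leq I(W^n;Y^n)+H(W^n|Y^n)\leq n(1-\epsilon)\log(2q)+o(n).
\end{align*}
Adding the bound on $R_0$ from Theorem \ref{thm:common} gives the claim.

It remains to bound the sum rate in 1) and 2). Fix $0<\epsilon'<\epsilon$ and let $\lambda:=(1-\epsilon)/(1-\epsilon')$. We can realize $\EA(\epsilon)$ by drawing a $\lambda$-random set $L$, erasing all positions outside $L$, and using $\EA(\epsilon')$ on $L$. Let $k_j(L):=\dim\C_j|_L$. Revealing $L$, the part of $T_j^n$ on $L$, and the whole of the other codeword shows that
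\begin{align*}
H(W^n|Y^n)\geq\big(k_j-\E{k_j(L)}\big)\log q,\qquad j=1,2.
\end{align*}
Hence $\E{k_j(L)}=k_j-o(n)$. For each value of $L$, the restrictions of the two words to $L$ are independent and uniform on cosets of $\C_1|_L$ and $\C_2|_L$. These codes are nested if $\C_1,\C_2$ are. Applying (\ref{eq:sum}) to them and averaging over $L$ gives
\begin{align*}
H(W^n|Y^n)&\geq\frac{\epsilon'}q\,\E{\big(k_1(L)+k_2(L)\big)\log q-|L|\,H(W)}\\
&=\frac{\epsilon'n}q\big(R_1+R_2-\lambda H(W)\big)-o(n).
\end{align*}
The limiting rates therefore satisfy $R_1+R_2\leq\lambda H(W)$. Letting $\epsilon'\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
By (\ref{eq:ZG}), unrestricted codebooks in $\mathcal U^n$ approach the sum rate $2(1-\epsilon)\log q-2\epsilon D(q)$ on $\EA(\epsilon)$. For fixed $\epsilon$ and $q\to\infty$ this is $(2-o(1))C_{\rm lin}$. The sum capacity of nested linear codes is also discontinuous at $\epsilon=0$. Without erasures, uncoded transmission gives $2\log q$, while the limit as $\epsilon\searrow0$ is $\log q+D(q)$.
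\end{remark}

\appendices

\section{Proof of Lemma \ref{lemma:thinning}}

We use the second-moment argument of \cite{PT}; see also \cite{Li,FW}. Define $\rho\in(0,1)$ by
\begin{align*}
\frac{\rho}{1-\rho}=\frac{p(1-\epsilon)}{\epsilon}.
\end{align*}
Since $\rho\leq p/\epsilon$ and $\phi$ is decreasing, it suffices to prove the claim for a $\rho$-random set $X$. A nonnegative decreasing function is a nonnegative combination of indicators of families that are closed under taking subsets. So we may assume that $\phi$ is the indicator of such a family $\mathcal D$, with $\mu:=\pp{X\in\mathcal D}>0$.

Extend $\phi$ to a multi-affine polynomial on $\mathbb R^n$ and write it in two ways:
\begin{align}
f(\ve x):=\sum_{A\in\mathcal D}\prod_{j\in A}x_j\prod_{j\notin A}(1-x_j)
=\sum_{A\subseteq[1:n]}\hat f(A)\prod_{j\in A}\chi(x_j),
\qquad\chi(x):=\frac{x-\rho}{\sqrt{\rho(1-\rho)}}.
\label{eq:expansion}
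\end{align}
The products in the second form are orthonormal under the distribution of the indicator vector of $X$. Hence $\hat f(\emptyset)=\mu$ and $\sum_A\hat f(A)^2=\mu$.

Let $a$ be the real number with $(1-\epsilon)+\epsilon a=\rho$, and define a random point $\xi\in\mathbb R^n$ by
\begin{align*}
\xi_j:=\begin{cases}1&j\in N\setminus E\\ a&j\in N\cap E\\ \rho&j\notin N.\end{cases}
\end{align*}
Given $N$, the variables $\chi(\xi_j)$ are independent and have mean zero. They vanish for $j\notin N$, and for $j\in N$ their second moment is
\begin{align*}
\frac{(1-\rho)^2(1-\epsilon)/\epsilon}{\rho(1-\rho)}=\frac1p.
\end{align*}
The second form in (\ref{eq:expansion}) now gives $\E{f(\xi)}=\mu$ and
\begin{align*}
\E{f(\xi)^2}=\sum_A\hat f(A)^2p^{-|A|}\pp{A\subseteq N}\leq\mu.
\end{align*}
By the first form, $f(\xi)\neq0$ implies that some member of $\mathcal D$ contains $N\setminus E$, and hence that $N\setminus E\in\mathcal D$. The Cauchy--Schwarz inequality yields
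\begin{align*}
\mu^2\leq\pp{N\setminus E\in\mathcal D}\,\E{f(\xi)^2}\leq\mu\,\pp{N\setminus E\in\mathcal D},
\end{align*}
which proves the lemma.

\end{document}
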